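\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\mmd}{\mathrm{MMD}^2_u}
\newcommand{\lmmd}{\underline{\mathrm{MMD}}^2_u}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\SSq}{\mathrm{SS}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{The Price of MMD Two-sample Testing\\ with Arbitrarily Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data are missing for unknown reasons, a two-sample test can be made valid by bounding the Maximum Mean Discrepancy (MMD) over all imputations. We determine how much this approach can lose against the best valid test, allowing exact bounds and any kernel learned from part of the data. Suppose that each partially observed row hides at most $b\ge1$ bits, and that the number of missingness patterns is fixed. We show that every valid test on $n$ rows can be replaced by a valid MMD test on $O(nb)$ rows that tolerates almost the same proportion of further missing rows, at every alternative. Our main result is that the order $nb$ is necessary. For real-valued data the loss is unbounded. In dimension three, a valid test with $600$ rows per sample detects every member of a class against which no such MMD test is uniformly consistent. The successful test is a Bell inequality. An unbounded loss persists for all finite-precision statistics of any fixed order, however they are calibrated.
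\end{abstract}

\section{Introduction}

A two-sample test decides whether two sets of observations have the same distribution. For multivariate data, a standard choice is the Maximum Mean Discrepancy (MMD) test \cite{gretton}. Its power depends on a kernel, which is often learned on one part of the data and applied to the rest \cite{liu,kubler}. For complete data, tests built on a learned function are minimax optimal, or nearly so, over several classical families \cite{gerber}.

If some values are missing not at random, deleting or imputing them can destroy control of the Type~I error. Zeng, Adams and Bodenham \cite{zeng} proposed MMD-Miss, which bounds the statistic over every possible value of the missing entries and is valid under every mechanism. They identify two limitations. Their bounds are specific to the Laplacian kernel, and power is typically good only while $5\%$ to $10\%$ of the rows are incomplete. They expect other kernels to be effective once suitable bounds are available.

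This raises a question about the whole approach. Given the best kernel and exact bounds, can an MMD test detect everything that some valid test detects, with as much missing data and a comparable sample size?

In this paper we answer the question up to constant factors. Let $b\ge1$ bound the number of bits hidden in a partially observed row. Rows that are entirely missing do not count towards $b$.
\begin{itemize}
\item An MMD test with a learned kernel can tolerate almost the same proportion of missing rows as any valid test, using $O(b)$ times as many observations (Theorem~\ref{thm:upper}).
\item The factor $b$ is necessary (Theorem~\ref{thm:lower}). With fewer observations, the exact lower bound on the statistic need not even be positive, whichever kernel is learned. For real-valued data no finite factor suffices (Corollary~\ref{cor}).
\item Neither another calibration nor a finite-precision statistic of higher order gives a bounded factor (Theorem~\ref{thm:order}).
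\end{itemize}

\paragraph{Why partial observation matters.}
A positive lower bound on the population MMD comes from a single function that separates the samples under every imputation. A valid test needs less. It only has to show that no imputation makes the samples look alike, and the reason may differ between imputations. Under the null hypothesis, a row has values in all its coordinates, and their distribution does not depend on which sample the row belongs to. This is the assumption behind Bell inequalities. Incomplete data can violate such an inequality while revealing almost nothing about a separating function.

\section{Background}

\paragraph{Related Work.}
Worst-case bounds for missing data are central to partial identification \cite{manski}. They were applied to rank tests in \cite{zengrank} and to MMD in \cite{zeng}. When whole rows are corrupted, Schrab and Kim \cite{schrab} give MMD tests that are minimax optimal for separation measured by the same kernel. Bounds on kernel discrepancies under contamination appear in \cite{nafshi,inouzhe}. We know of no earlier result that compares learned kernels with all valid tests for partially observed rows.

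Our upper bound uses the hybrid argument by which Vadhan \cite{vadhan} and Kothari and Livni \cite{kothari} turn tests into learners. The reduction in \cite{kothari} concerns complete data and has cubic sample cost. We combine it with exponential weights over the possible values of each input, an idea from Feige, Mansour and Schapire \cite{feige}. A logarithmic dependence on the number of possible corruptions is known to be needed in two related settings: oracle reductions for robust learning \cite{montasser}, and subsampling against adaptive adversaries \cite{blanc}.

Our lower bounds use the inequality of Clauser, Horne, Shimony and Holt \cite{chsh} and the correlations of Popescu and Rohrlich \cite{pr}. See \cite{gill} for a statistical account, and \cite{berrett} for compatibility constraints in testing whether data are missing completely at random. The construction was suggested by the gap between cubes and pseudo-cubes in multiclass learning \cite{brukhim}. The proofs also use online thinning \cite{dwivedi} and an entropy argument of the kind used for simultaneous messages \cite{babai}.

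\paragraph{Missingness Mechanisms.}
Let $\X=\X_1\times\dots\times\X_d$. We take the factors to be countable, which avoids questions of measurability. A \emph{row} is a point of $\X$ with some entries replaced by $*$. The set of missing positions is its \emph{pattern}, and the row is \emph{blank} if every entry is missing. An \emph{imputation} is a point of $\X$ that agrees with the observed entries. For a function $S$ of one or more complete rows, $\underline S$ and $\overline S$ denote its infimum and supremum over all imputations.

An \emph{alternative} is a pair $(P,Q)$ of distributions of rows. It describes the complete data together with a mechanism that acts on each row separately. Let $\mathcal U$ be a family of $K\ge2$ patterns, including the blank one. An alternative has \emph{type} $(\mathcal U,b)$ if its patterns lie in $\mathcal U$ and every non-blank row has at most $2^b$ imputations. Univariate data have $b=0$. If at most $r$ binary entries are missing from a non-blank row, we may take $b=r$.

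\paragraph{Two-Sample Testing.}
A test on $n$ rows is a function $\varphi$ that maps two samples of $n$ rows each to a probability of rejection. Fix a level $\alpha\in(0,1/4]$.

\begin{definition}
The test $\varphi$ is \emph{valid} if, for every distribution $R$ on $\X$ and $Z\sim R^{2n}$,
\[
\E\max_{M}\varphi(Z^M)\le\alpha .
\]
Here $M$ ranges over all sets of entries, and $Z^M$ is $Z$ with those entries hidden. The test \emph{tolerates} $\varepsilon$ at $(P,Q)$ if, for $O\sim P^n\times Q^n$,
\[
\E\min_{O'}\varphi(O')\ge 3/4 ,
\]
where $O'$ ranges over the arrays obtained from $O$ by making at most $2\varepsilon n$ rows blank.
\end{definition}

Validity means level $\alpha$ under every mechanism in the sense of Rubin \cite{rubin}, as required in \cite{zeng}. Tolerance means that power survives the loss of a further proportion $\varepsilon$ of the rows.

\paragraph{Maximum Mean Discrepancy.}
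For a positive semidefinite kernel $k$ and complete samples of size $N$, the unbiased statistic is
\[
\mmd=\frac{1}{N(N-1)}\sum_{i\ne j}\bigl(k(x_i,x_j)+k(y_i,y_j)\bigr)-\frac{2}{N^2}\sum_{i,j}k(x_i,y_j).
\]
Its exact lower bound $\lmmd$ is at least as large as any bound that holds for all imputations.

\begin{definition}
A \emph{split MMD test} sets aside the same number of rows from each sample, at most half, chosen independently of the data. From these training rows and auxiliary randomness it selects a positive semidefinite kernel and a threshold $t\ge0$. It rejects if $\lmmd>t$ on the held-out rows.
\end{definition}

The training set may be empty, so fixed kernels are included. There is no restriction on computation.

\section{Learning a Kernel from Incomplete Data}\label{sec:upper}

In this section we turn an arbitrary valid test into a split MMD test. A statistic has \emph{bounded differences} if changing one row changes it by at most $1$. We write $\E_{P,Q}$ for expectation under $P^n\times Q^n$.

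\paragraph{Bounding a general statistic.}
The first lemma relates valid tests to such statistics.

\begin{lemma}\label{lem:stat}
(a) For every valid test $\varphi$ on $n$ rows there is an integer-valued statistic $F$ with bounded differences such that $\E_{R,R}F\le\sqrt{n/2}$ for every distribution $R$ on $\X$, and
\[
\E_{P,Q}\underline F\ge2\varepsilon n-\sqrt{n/2}
\]
whenever $\varphi$ tolerates $\varepsilon$ at $(P,Q)$.

(b) Let $S$ have bounded differences, with $\E_{R,R}S\le0$ for every $R$. The test that rejects when $\underline S>\sqrt{n\log(1/\alpha)}$ is valid. It tolerates $\varepsilon$ at $(P,Q)$ if
\[
\E_{P,Q}\underline S>2\varepsilon n+\sqrt{n\log(1/\alpha)}+\sqrt{2n}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:stat}. Taking $S=F-\sqrt{n/2}$ shows that bounding a suitable statistic of this kind reproduces any valid test at the same sample size, with a loss of $O(n^{-1/2})$ in tolerance.

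\paragraph{Finding one separating function.}
For $h:\X\to[0,1]$, and with $F$ as in Lemma~\ref{lem:stat}(a), define
\[
\adv_{P,Q}(h)=\E_Q\underline h-\E_P\overline h,\qquad
\gamma(P,Q)=\frac{\E_{P,Q}\underline F-\sqrt{n/2}}{n}.
\]
Thus $\adv_{P,Q}(h)$ is the difference of means that remains under the least favourable imputation.

\begin{lemma}\label{lem:learn}
Let $\delta\in(0,1/2)$. There is a randomized algorithm, depending only on $F$, $b$ and $\delta$, with the following property. For every $(P,Q)$ of type $(\mathcal U,b)$, it uses
\[
m\le Cn\,\delta^{-3}\bigl(b+\log(1/\delta)\bigr)
\]
independent rows from each of $P$ and $Q$, and returns $h:\X\to[0,1]$ such that $\adv_{P,Q}(h)\ge\gamma(P,Q)-\delta$ with probability at least $7/8$. The constant $C$ is absolute.
\end{lemma}

The proof is in Appendix~\ref{app:learn}. The algorithm alternates between imputing the data to defeat the current function and using $F$ to separate the imputed samples. Blank rows are imputed from a short random list of donors, which is why they do not contribute to $b$. The kernel $k(x,x')=h(x)h(x')$ then gives the following result.

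\begin{theorem}\label{thm:upper}
Let $\varphi$ be a valid test on $n$ rows, let $\delta\in(0,1/2)$, and let
\[
N\ge C\left(\frac{n\,(b+\log(1/\delta))\log K}{\delta^5}+\frac{\log(1/\alpha)}{\delta^2}\right),
\]
where $C$ is an absolute constant. There is a valid split MMD test on $N$ rows with the following property. If $\varphi$ tolerates $\varepsilon$ at an alternative of type $(\mathcal U,b)$, and $\varepsilon'=\varepsilon-(2n)^{-1/2}-2\delta\ge0$, then the MMD test tolerates $\varepsilon'$ at that alternative.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. One MMD test serves all alternatives, so the theorem applies to the minimax test for any class. In particular, a ceiling of $5\%$ to $10\%$ on the missing proportion is not inherent in MMD.

\section{Two-Sample Testing Beyond MMD}\label{sec:lower}

In this section we show that the product $nb$ in Theorem~\ref{thm:upper} cannot be reduced.

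\paragraph{A family of alternatives.}
Let $w\ge1$ and let $b\ge8$ be even. Take $w$ groups of $b$ vertices, and divide each group into $b/2$ \emph{couples}. A complete row is a triple $(i,r^0,r^1)$, where $i$ is a vertex and $r^0,r^1\in\{0,1\}^b$ are indexed by the vertices in the group of $i$.

A member of the family $\B(w,b)$ is specified by labels $L_i\in\{0,1\}$, which differ within each couple, and by vectors $r_i\in\{0,1\}^b$ with $r_i(i)=0$ and
\begin{equation}\label{eq:box}
r_i(i')\oplus r_{i'}(i)=L_iL_{i'}\qquad\text{for distinct $i,i'$ in the same group.}
\end{equation}
Here $\oplus$ is addition modulo $2$. The distribution $P$ is uniform on the rows $(i,r_i,*)$ with $L_i=0$. The distribution $Q$ is uniform on the rows $(i,*,r_i)$ with $L_i=1$. Thus $d=3$, and each row hides $b$ bits.

\paragraph{Testing with a Bell inequality.}
Number the samples $0$ and $1$. Take a row $(i,r^0,r^1)$ from sample $a$ and another row $(i',s^0,s^1)$ from sample $a'$, in the same group. The pair \emph{wins} if $i\ne i'$ and
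\begin{equation}\label{eq:win}
r^a(i')\oplus s^{a'}(i)=aa'.
\end{equation}
For two fixed complete rows, \eqref{eq:win} cannot hold for all four choices of $(a,a')$, since adding the equations gives $0=1$. Under the null hypothesis the four winning probabilities therefore sum to at most $3$. Under a member of $\B(w,b)$, every pair with $i\ne i'$ wins, and only observed entries are needed to check this.

\begin{lemma}\label{lem:bell}
There is $n_0=n_0(\alpha)$ such that, for $n\ge n_0$, a valid test on $n$ rows tolerates $1/2000$ at every member of $\B(\lfloor n/8\rfloor,b)$.
\end{lemma}

\begin{lemma}\label{lem:mmd}
For every $\eta\in(0,1)$ there are $N_0,c>0$ with the following property. Let $N_0\le N\le cwb$, and fix a split MMD test on $N$ rows. Suppose each row is made blank independently with probability $\eta$. Then, at some member of $\B(w,b)$, the held-out statistic satisfies $\lmmd\le0$ with probability at least $0.99$.
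\end{lemma}

These lemmas are proved in Appendices~\ref{app:bell} and~\ref{app:mmd}. Taking $w=\lfloor n/8\rfloor$ gives our main result.

\begin{theorem}\label{thm:lower}
For every $n\ge n_0(\alpha)$ and every even $b\ge8$, there is a class of alternatives with $d=3$, $K=3$ and $b$ hidden bits per row such that:
\begin{enumerate}
\item[(i)] a valid test on $n$ rows tolerates $1/2000$ at every member;
\item[(ii)] if rows are made blank completely at random at any rate $\eta\in(0,1)$, then every split MMD test on $N$ rows, with $N_0(\eta)\le N\le c(\eta)\,nb$, has power at most $0.01$ at some member.
\end{enumerate}
\end{theorem}

Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the worst-case sample size needed by MMD is of order $nb$, when $\alpha$, $K$ and a sufficiently small $\delta$ are fixed. Part (ii) does not require the MMD test to be valid. It applies to any rule that rejects only when the lower bound is positive, such as the normality version of MMD-Miss. Appendix~\ref{app:mmd} shows that it also applies to the permutation version, with any kernel chosen from the training rows.

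\paragraph{Other statistics and calibrations.}
One might instead combine several kernels, use nearest neighbours, or maximize the permutation $p$-value exactly over all imputations. The next definition covers such proposals when they are computed in finite precision.

\begin{definition}\label{def:order}
A test has \emph{order $j$ and precision $p$} if it has the following form. It splits the samples independently of the data. From the training rows it selects a function $\kappa:\X^j\to\{0,1\}^p$ and a decision rule $\psi$. The rule maps the array of values of $\kappa$, on all $j$-tuples of held-out rows, to a probability of rejection. For every training outcome, $\psi$ has level $\alpha$ on complete held-out data from any common distribution. The test rejects with probability at most the infimum of $\psi$ over all imputations.
\end{definition}

Order $2$ allows an arbitrary function of a kernel matrix or distance matrix.

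\begin{theorem}\label{thm:order}
For every $j\ge1$ there are $n_j=n_j(\alpha)$ and $\varepsilon_j>0$ such that the following holds for all $N,p\ge1$. There is a class of alternatives with $d=3$, $K=3$ and $b\le(2Np)^{Cj^2}$, where $C$ is absolute, such that:
\begin{enumerate}
\item[(i)] a valid test on $n_j$ rows tolerates $\varepsilon_j$ at every member;
\item[(ii)] every test of order $j$ and precision $p$ on $N$ rows has power at most $\alpha+0.01$ at some member, even with no blank rows.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:order}, uses an inequality involving $14j$ rows. Its violation cannot be seen in any $j$ complete rows, even given the observed parts of all the others.

\section{An Example with Real-Valued Data}

A real coordinate can hide arbitrarily many bits. The following example has a sample size and missing proportion close to those in the experiments of \cite{zeng}.

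\begin{corollary}\label{cor}
There is a class of alternatives on $\mathbb R^3$, with one entry missing from each row, and a test on $600$ rows that is valid at level $0.05$ and tolerates $5\%$ at every member. If rows are made blank completely at random at a fixed positive rate, then for all sufficiently large $N$ every split MMD test on $N$ rows has power at most $0.01$ at some member.
\end{corollary}

\begin{proof}
Take the union of $\B(1,b)$ over even $b\ge1000$. Number the vertices from $0$, and encode each bit vector by the binary digits of an integer. Divide the $1200$ rows into $600$ disjoint pairs, with $150$ for each choice of $(a,a')$. A pair loses if an entry needed in \eqref{eq:win} is missing or is not a nonnegative integer. Reject if at least $480$ pairs win.

Under the null hypothesis, the complete pairs are independent and the expected number of wins is at most $450$. Hiding entries cannot create a win. By Hoeffding's inequality the level is at most $\exp(-2\cdot30^2/600)<0.05$.

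Under a member of the class, a pair loses only if its vertices coincide. The expected number of such pairs is $600/b$, so there are at most $60$ with probability at least $0.99$. Making $60$ rows blank then leaves at least $480$ wins.

The last claim is Lemma~\ref{lem:mmd} with $b\ge N/c$. Allowing real imputations can only decrease $\lmmd$.
\end{proof}

\section{Conclusion}

With a learned kernel and exact bounds, MMD tolerates almost as much missing data as any valid test. The worst-case cost in sample size is proportional to the number of bits hidden in a partially observed row. The cost is a constant factor when only whole rows are missing, and is unbounded for real-valued data in dimension three.

\paragraph{Limitations.}
First, the lower bounds concern specially constructed classes. They do not show that MMD performs poorly in familiar parametric models, and we report no simulations. Second, the construction in Theorem~\ref{thm:upper} need not be computationally efficient, and we do not claim that its dependence on $\delta$ or $K$ is optimal. Third, the lower bounds do not cover a kernel that is re-learned, without restriction, from each imputation of the held-out rows.

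\clearpage
\appendix
\section*{Overview of Appendix}

Appendices~\ref{app:stat} to~\ref{app:upper} prove the results of Section~\ref{sec:upper}. Appendices~\ref{app:bell} to~\ref{app:order} prove those of Section~\ref{sec:lower}.

\section{Mathematical Details}

We use three standard facts.
\begin{itemize}
\item A function $S$ of $2n$ independent rows with bounded differences has variance at most $n/2$, and $\Pr(S-\E S>t)\le e^{-t^2/n}$ for $t\ge0$ \cite[Corollary 3.2 and Theorem 6.2]{blm}.
\item Every median is within one standard deviation of the mean.
\item Let $h_1,\dots,h_T$ take values in $[0,1]$ on a list of at most $M$ points, and put $\lambda=\sqrt{8\log M/T}$. Let $\pi_t(x)\propto\exp(\lambda\sum_{s<t}h_s(x))$ on the list. Then $\sum_t\E_{\pi_t}h_t\ge\max_x\sum_th_t(x)-\sqrt{T\log M/2}$ \cite[Theorem 2.2]{cbl}.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:stat}}\label{app:stat}

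If two arrays differ in one row, an imputation of one becomes an imputation of the other after changing that row. Hence $\underline S$ has bounded differences whenever $S$ does.

(a) Let $\mathcal A$ be the set of complete arrays $z$ such that $\varphi(z^M)<1/2$ for every $M$. By validity and Markov's inequality, $R^{2n}(\mathcal A)\ge1-2\alpha\ge1/2$. Let $F(z)$ be the least number of rows that must be changed to move $z$ into $\mathcal A$. It has bounded differences and has $0$ as a median under $R^{2n}$. Thus $\E_{R,R}F\le\sqrt{n/2}$.

Suppose $\underline F(o)\le2\varepsilon n$. Some imputation of $o$ then differs from some $z\in\mathcal A$ in at most $2\varepsilon n$ rows. Making these rows of $o$ blank gives an array of the form $z^M$, at which $\varphi<1/2$. If $\varphi$ tolerates $\varepsilon$, Markov's inequality shows that this has probability at most $1/2$. So $\underline F$ has a median of at least $2\varepsilon n$, and the bound on its mean follows.

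(b) For all $M$ we have $\underline S(Z^M)\le S(Z)$, so validity follows from the tail bound. Under $(P,Q)$, Chebyshev's inequality gives $\underline S\ge\E\underline S-\sqrt{2n}$ with probability at least $3/4$. Making $2\varepsilon n$ rows blank lowers $\underline S$ by at most $2\varepsilon n$. \qed

\subsection{Proof of Lemma \ref{lem:learn}}\label{app:learn}

Put $\nu=\lceil4/\delta\rceil$, $M=2\nu2^b$, $T=\lceil256\,\delta^{-2}\log M\rceil$ and $\lambda=\sqrt{8\log M/T}$. Fix a default imputation for every row. A \emph{donor list} consists of the default imputations of $\nu$ fresh rows from $P$ and $\nu$ fresh rows from $Q$. The \emph{list} of a non-blank row is its set of imputations. The list of a blank row is a fresh donor list. Every list has at most $M$ points, all of which are imputations of its row.

\paragraph{Step 1: a function that works on lists.}
Given $h_1,\dots,h_{t-1}$, define a distribution $P_t$ on $\X$ as follows. Draw a row from $P$, form its list, and select $x$ from it with probability proportional to $\exp(\lambda\sum_{s<t}h_s(x))$. Define $Q_t$ in the same way from $Q$, with $-\lambda$ in place of $\lambda$.

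Draw $X_i,X_i'\sim P_t$ and $Y_i\sim Q_t$ for $i\le n$, and $I$ uniform on $\{1,\dots,n\}$, all independently. Let $h_t$ be the function
\[
x\mapsto F(X_1,\dots,X_n;\ Y_1,\dots,Y_{I-1},x,X'_{I+1},\dots,X'_n)
\]
minus its minimum. It takes values in $[0,1]$. The sum over $I$ telescopes, so
\[
\E\bigl[\E_{Q_t}h_t-\E_{P_t}h_t\mid h_1,\dots,h_{t-1}\bigr]
=\frac{\E_{P_t,Q_t}F-\E_{P_t,P_t}F}{n}\ge\gamma(P,Q).
\]
The inequality holds because draws from $P_t$ and $Q_t$ are imputations of draws from $P$ and $Q$. By Chebyshev's inequality for martingales, the average of $\E_{Q_t}h_t-\E_{P_t}h_t$ over $t\le T$ is at least $\gamma(P,Q)-\delta/4$, except with probability at most $16/(T\delta^2)\le1/16$.

Let $g=T^{-1}\sum_th_t$. Apply the exponential weights bound to each possible list, using $h_t$ for $P$ and $1-h_t$ for $Q$, and average over lists. Since $\sqrt{2\log M/T}\le\delta/4$, on the same event
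\begin{equation}\label{eq:list}
a:=\E_Q\min_{\rm list}g-\E_P\max_{\rm list}g\ge\gamma(P,Q)-\delta/2.
\end{equation}

\paragraph{Step 2: from donors to all imputations.}
Fix $g$. Let $l$ and $u$ be its minimum and maximum on a fresh donor list, and put $g'=\min\{u,\max\{l,g\}\}$. For $\tau\in[0,1]$ define
\[
p_\tau=P(\text{non-blank and }\overline g\le\tau),\qquad
q_\tau=Q(\text{non-blank and }\underline g>\tau).
\]
Since $l\le g'\le u$ everywhere,
\begin{equation}\label{eq:clip}
\adv_{P,Q}(g')\ge\int_l^u(p_\tau+q_\tau-1)\,d\tau .
\end{equation}
Let $\beta_P,\beta_Q$ be the probabilities of a blank row. Then
\[
a=\int_0^1\bigl(p_\tau+q_\tau-1+\beta_Q\Pr(l>\tau)+\beta_P\Pr(u\le\tau)\bigr)\,d\tau .
\]
We have $q_\tau+\beta_Q\le1$ and $p_\tau+\beta_P\le1$. The integrand is therefore at most
\[
\Pr(l\le\tau<u)(p_\tau+q_\tau-1)+p_\tau\Pr(l>\tau)+q_\tau\Pr(u\le\tau).
\]
Moreover $\Pr(l>\tau)\le(1-p_\tau)^\nu$ and $\Pr(u\le\tau)\le(1-q_\tau)^\nu$, so each of the last two terms is at most $1/(e\nu)$. With \eqref{eq:clip}, this gives $\E\,\adv_{P,Q}(g')\ge a-\delta/4$.

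Return the average $h$ of $T$ independent copies of $g'$. The functional $\adv_{P,Q}$ is concave and takes values in $[-1,1]$. By Chebyshev's inequality, $\adv_{P,Q}(h)\ge a-\delta/2$ except with probability at most $1/16$. Together with \eqref{eq:list}, this proves the guarantee. The algorithm uses at most $m=3nT(\nu+1)+T\nu$ rows from each distribution. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Draw $m$ rows with replacement from each sample, treating rows with a pattern outside $\mathcal U$ as blank. Run the algorithm of Lemma~\ref{lem:learn} on these draws. Set aside exactly $m$ rows of each sample, including all those drawn, and hold out the other $N'=N-m\ge N/2$. Use $k(x,x')=h(x)h(x')$ and the threshold $\delta^2/4$.

For complete held-out data, let $\Delta$ be the mean of $h$ in the second sample minus its mean in the first. Then $\mmd$ equals $\Delta^2$ minus $1/N'$ times the sum of the two sample variances. Hence
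\begin{equation}\label{eq:rankone}
\Delta^2-1/N'\le\mmd\le\Delta^2 .
\end{equation}

\paragraph{Type I error.}
Condition on the auxiliary randomness and the complete training rows. As the missingness varies, $h$ ranges over at most $K^{2m}$ functions, and this collection is independent of the complete held-out rows. By \eqref{eq:rankone}, rejection implies $|\Delta|>\delta/2$ on the true held-out values for one of these functions. Hoeffding's inequality bounds the probability by $2K^{2m}e^{-N'\delta^2/4}$, which is at most $\alpha$ when $C$ is large.

\paragraph{Power.}
Lemma~\ref{lem:stat} gives $\gamma(P,Q)\ge2\varepsilon-\sqrt{2/n}=2\varepsilon'+4\delta$. Let $\hat P,\hat Q$ be the empirical distributions before any further rows are made blank. Draw $n$ rows with replacement from each. The expected number of repeated draws is at most $n^2/N$, and replacing these by fresh rows gives a sample from $P^n\times Q^n$. Hence $\E\gamma(\hat P,\hat Q)\ge\gamma(P,Q)-n/N$.

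Changing one of the $2N$ rows changes $\gamma(\hat P,\hat Q)$ by at most $1/N$, so its variance is at most $1/(2N)$. With probability at least $7/8$, therefore,
\[
\gamma(\hat P,\hat Q)\ge\gamma(P,Q)-n/N-2/\sqrt N\ge2\varepsilon'+3\delta.
\]
On this event, make any $2\varepsilon'N$ or fewer rows blank. The new empirical distributions satisfy $\gamma(\tilde P,\tilde Q)\ge3\delta$. The algorithm receives independent draws from $\tilde P$ and $\tilde Q$, so $\adv_{\tilde P,\tilde Q}(h)\ge2\delta$ with probability at least $7/8$.

Removing the training rows changes this quantity by at most $2m/N\le\delta$. Thus $\Delta\ge\delta$ for every imputation, and the test rejects by \eqref{eq:rankone}. Finally, $(7/8)^2>3/4$. \qed

\subsection{Proof of Lemma \ref{lem:bell}}\label{app:bell}

Let $w=\lfloor n/8\rfloor$. A group is \emph{full} if it contains at least four rows of each sample. In a full group, arrange the first four rows of each sample into four disjoint pairs, one for each $(a,a')$. The score of the group is the number of wins minus $3$. Other groups score $0$. Let $S$ be the total score divided by $8$. Changing a row affects at most two scores, each by at most $4$, so $S$ has bounded differences.

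Under the null hypothesis, condition on the group of every row. Rows in one group are independent with a common distribution. The four winning probabilities sum to at most $3$, so $\E S\le0$.

Under a member of $\B(w,b)$, the statistic uses only observed entries. The count from each sample in a group is binomial with mean at least $8$. By Chebyshev's inequality it is at least $4$ with probability at least $1/2$. A group is therefore full with probability at least $1/4$. Its two mixed pairs always win, and each of the other two loses with probability $2/b$. Its conditional mean score is $1-4/b\ge1/2$.

Hence $\E\underline S\ge w/64\ge n/512-1$. Lemma~\ref{lem:stat}(b) applies with $\varepsilon=1/2000$ for large $n$. \qed

\subsection{Proof of Lemma \ref{lem:mmd}}\label{app:mmd}

Let $U=wb/2$ be the number of couples, and assume $N\le U/8$. Choose a member of $\B(w,b)$ uniformly at random. We construct an imputation with $\mmd\le0$, except with probability at most
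\begin{equation}\label{eq:fail}
\frac{40N}{\eta U}+o(1).
\end{equation}
Throughout, $o(1)$ tends to zero as $N\to\infty$ at a rate depending only on $\eta$. Some fixed member then satisfies the same bound, which proves the lemma.

Let $N'\ge N/2$ be the held-out size. With probability $1-o(1)$, each held-out sample has at least $s=\lceil\eta N'/2\rceil$ blank rows. Call the first $s$ of them \emph{free}. Restore the other held-out blank rows to their original partial values, which only restricts the imputations. Pair the non-free rows of the two samples in order. These choices are independent of the values of the rows.

\paragraph{Step 1: an identity.}
Let $\Phi$ be a feature map for the selected kernel, restricted to the finite set of complete rows defined in Section~\ref{sec:lower}. If $\Phi$ is constant then $\mmd=0$. Otherwise rescale it so that its image has diameter $1$, attained at $z^*$ and $z^{**}$.

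For an imputation of the held-out rows, let $v$ be the sum of the features in the first sample minus the sum in the second. Let $\mu$ be the mean of all $2N'$ features, and let $\SSq$ be the sum of their squared distances from $\mu$. Expanding the definition gives
\begin{equation}\label{eq:identity}
N'(N'-1)\,\mmd=\Bigl(1-\frac1{2N'}\Bigr)\|v\|^2-\SSq .
\end{equation}
It suffices to achieve $\|v\|^2\le\SSq$. Both quantities are unchanged by translating $\Phi$, so we may assume that all features have norm at most $1$.

\paragraph{Step 2: generating the rows sequentially.}
For each unordered pair of distinct vertices in a group, take an independent fair bit $\xi_{ii'}$. Draw the training rows one at a time, and then the held-out pairs one pair at a time. When a vertex $i$ first appears, in sample $a$, give it the vector with $r^a(i)=0$ and
\begin{equation}\label{eq:seq}
r^a(i')=\begin{cases}
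\xi_{ii'}\oplus aL_{i'}&\text{if $i'$ appeared at an earlier step,}\\
\xi_{ii'}&\text{otherwise.}
\end{cases}
\end{equation}
A repeated vertex keeps its vector. Given the labels and the sampled vertices, these vectors are uniform subject to \eqref{eq:box}. This includes two vertices drawn at the same step, since the product of their labels is $0$. The sample therefore has the correct distribution.

Below, the \emph{past} includes all of $\xi$, the kernel and the earlier steps. For a vertex $i$ that is new at step $t$, formula \eqref{eq:seq} defines both $r^0$ and $r^1$. The complete row $z_t(i)=(i,r^0,r^1)$ is determined by $i$ and the past. It is an imputation of the observed row, whichever sample $i$ appears in.

Call held-out pair $t$ \emph{good} if its vertices lie in two different couples, neither seen before. Impute a good pair using $z_t$, write $x_t,y_t$ for the two features, and put $D_t=x_t-y_t$. The labels in unseen couples are independent of the past. Given the past and that the pair is good, its vertices are therefore uniform over ordered pairs from different unseen couples.

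It follows that $(x_t,y_t)$ is conditionally exchangeable, with a common mean $\mu_t$ determined by the past. The two couples are sampled without replacement from more than $N$ couples. Hence the conditional mean of $\langle x_t-\mu_t,y_t-\mu_t\rangle$ lies in $[-1/N,0]$.

\paragraph{Step 3: using the free rows.}
To \emph{cancel} an imputed pair, fill one free row of each sample with a copy of the member from the opposite sample. This removes the contribution of the pair to $v$.

Let $v_t$ be the sum of $D_{t'}$ over the uncancelled pairs $t'\le t$. Impute each pair that is not good arbitrarily, and cancel it. Cancel a good pair if $\langle v_{t-1},D_t\rangle>0$ and an independent coin with success probability $q=\eta/16$ succeeds.

A pair fails to be good with probability at most $5N/U$. By Markov's inequality, at most $\eta N'/8$ pairs fail, except with probability at most $40N/(\eta U)$. At most $\eta N'/8$ coins succeed with probability $1-o(1)$. Then at most $s/2$ pairs are cancelled.

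Fill the remaining free rows identically in the two samples, alternating between $z^*$ and $z^{**}$. They contribute nothing to $v$. One copy each of $z^*$ and $z^{**}$ contributes at least $1/2$ to $\SSq$. Hence
\begin{equation}\label{eq:gain}
\SSq\ge\SSq_{\rm good}+\eta N'/8-1,\qquad
\SSq_{\rm good}=\sum_{t\ \rm good}\bigl(\|x_t-\mu\|^2+\|y_t-\mu\|^2\bigr).
\end{equation}
In the next two steps we analyse the process without conditioning on there being enough free rows.

\paragraph{Step 4: the cross terms.}
Let $W_t$ be the sum of $\langle v_{t'-1},D_{t'}\rangle$ over the uncancelled pairs $t'\le t$. Then
\begin{equation}\label{eq:norm}
\|v_t\|^2\le\sum_{t'\le t\ \rm good}\|D_{t'}\|^2+2W_t .
\end{equation}
At a good step, condition on the past and the unordered pair, and put $a=|\langle v_{t-1},D_t\rangle|$. The increment of $W$ is $-a$, $a$ or $0$, with probabilities $1/2$, $(1-q)/2$ and $q/2$.

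Until $W$ first exceeds $\eta N'/64$, inequality \eqref{eq:norm} gives $a\le2\sqrt{N'}$. Put $\lambda=q/(8\sqrt{N'})$ and $x=\lambda a\le q/4$. The conditional mean of $e^{\lambda(W_t-W_{t-1})}$ is
\[
\cosh x-\tfrac q2(e^x-1)\le1+x^2-\tfrac q2x\le1 .
\]
The stopped process $e^{\lambda W_t}$ is thus a supermartingale, and
\begin{equation}\label{eq:cross}
\Pr\bigl(\max_tW_t>\eta N'/64\bigr)\le e^{-\lambda\eta N'/64}=o(1).
\end{equation}

\paragraph{Step 5: the diagonal terms.}
For good $t$ put $e_t=x_t+y_t-2\mu_t$. Then
\begin{align*}
\|D_t\|^2-\|x_t-\mu\|^2-\|y_t-\mu\|^2
&=-2\langle x_t-\mu,y_t-\mu\rangle\\
&\le-2\langle x_t-\mu_t,y_t-\mu_t\rangle-2\langle e_t,\mu_t\rangle+2\langle e_t,\mu\rangle .
\end{align*}
Sum over good $t$ and use $\|\mu\|\le1$. This gives
\[
\sum_t\|D_t\|^2-\SSq_{\rm good}\le
2\Bigl|\sum_t\langle x_t-\mu_t,y_t-\mu_t\rangle\Bigr|
+2\Bigl|\sum_t\langle e_t,\mu_t\rangle\Bigr|+2\Bigl\|\sum_te_t\Bigr\| .
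\]
The right side does not involve $\mu$. By Step 2, its last two sums are martingales with increments of norm at most $2$. The first is such a martingale plus a drift of size at most $1$. The right side therefore has mean $O(\sqrt{N'})$, and is at most $\eta N'/32$ with probability $1-o(1)$.

Combining this with \eqref{eq:norm} and \eqref{eq:cross} gives $\|v\|^2\le\SSq_{\rm good}+\eta N'/16$. By \eqref{eq:gain} this is less than $\SSq$ for large $N$, which proves \eqref{eq:fail}. \qed

\paragraph{The permutation version of MMD-Miss.}
The $p$-value in \cite{zeng} counts the permutations whose upper bound is at least the observed lower bound. Suppose that both permuted samples contain at least $s'=\lceil2\sqrt{N'}\rceil$ blank rows. Fill $s'$ of them with $z^*$ in one sample and $z^{**}$ in the other, or the reverse, keeping all other imputations fixed. One of these choices has $\|v\|\ge s'$. Since $\SSq\le2N'$, the upper bound is nonnegative by \eqref{eq:identity}.

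A random permutation has enough blank rows with probability $1-o(1)$. By Markov's inequality, at least half of the sampled permutations do, with probability $1-o(1)$. If also $\lmmd\le0$, the $p$-value is at least $1/2$. So \eqref{eq:fail} bounds the rejection probability of this version too.

\subsection{Proof of Theorem \ref{thm:order}}\label{app:order}

Put $J=14j$, $\theta=64^{-j}$, $B=10^6p(2N)^{2J+j}$ and $V=4NB$.

\paragraph{Step 1: the alternatives.}
For $a,\ell\in\{0,1\}^J$ and $\omega=(\omega_s^0,\omega_s^1)_{s\le J}\in\{\pm1\}^{2J}$, define
\begin{gather*}
f(a)=(-1)^{a_1a_2+a_3a_4+\dots+a_{J-1}a_J},\qquad
\chi_a(\omega)=\prod_s\omega_s^{a_s},\\
\rho_\ell=1+\theta\sum_{a:\,|a\oplus\ell|\le j}f(a)\chi_a ,
\end{gather*}
where $|a\oplus\ell|$ is the Hamming distance. The sum has at most $(14e)^j\le1/\theta$ terms. So $\rho_\ell$ is a probability density with respect to the uniform distribution, with values in $[0,2]$. Averaging over a sign removes every character that contains it. This gives two properties.
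\begin{enumerate}
\item[(M1)] Any marginal that omits both signs at some position is uniform.
\item[(M2)] Keep both signs at the positions in a set $I$, and only $\omega_s^{\ell_s}$ at each other position. If $|I|\le j$, the marginal density is $1+\theta\sum f(a)\chi_a$, summed over all $a$ that agree with $\ell$ outside $I$. It does not depend on $(\ell_s)_{s\in I}$.
\end{enumerate}

Give $V$ vertices uniformly random labels $L_i$, half equal to $0$ and half to $1$. An \emph{edge} is an ordered $J$-tuple $e$ of distinct vertices. Independently for each edge, draw $\omega_e$ from $\rho_\ell$, where $\ell$ lists the labels of its vertices. The complete row of vertex $i$ is $z_i=(i,r_i^0,r_i^1)$, where $r_i^a$ lists the signs $\omega_{e,s}^a$ with $e_s=i$.

Let $P$ be uniform on the rows $(i,r_i^0,*)$ with $L_i=0$, and $Q$ uniform on the rows $(i,*,r_i^1)$ with $L_i=1$. Each row hides at most $JV^{J-1}\le(2Np)^{Cj^2}$ bits.

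For an edge with labels $\ell$, the sign $f(\ell)\chi_\ell(\omega_e)$ has mean $\theta$. Call an outcome \emph{regular} if, for every $\ell$, the average of these signs over the edges with labels $\ell$ is at least $7\theta/8$. Each $\ell$ has at least $V$ edges, and $V\ge10^6\,2^{29j}$. By Chebyshev's inequality, an outcome is irregular with probability at most $64\cdot2^J/(\theta^2V)<0.001$. The class consists of the pairs $(P,Q)$ from regular outcomes.

\paragraph{Step 2: the valid test.}
For each $a\in\{0,1\}^J$, take $J$ unused rows, the $s$th from sample $a_s$. If their vertices form an edge $e$, read from the $s$th row its sign $\omega_{e,s}^{a_s}$, and score $f(a)$ times the product of these signs. Otherwise score $0$. A \emph{block} consists of these $2^J$ scores and uses $J2^{J-1}$ rows of each sample.

For any $\omega$, the sum $\sum_af(a)\chi_a(\omega)$ is a product of $J/2$ expressions of the form
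\[
\omega_1^0\omega_2^0+\omega_1^0\omega_2^1+\omega_1^1\omega_2^0-\omega_1^1\omega_2^1=\pm2 .
\]
Under the null hypothesis, the means of all $2^J$ scores can be computed on the same $J$ rows. The mean total of a block is therefore at most $2^{7j}$.

Under a member of the class, vertices repeat within a tuple with probability at most $J^2/V\le1/8$. The mean total is at least $(7/8)^2\,2^J\theta\ge\frac32\,2^{7j}$, and it uses only observed entries.

Subtract $2^{7j}$ from each block total, sum over disjoint blocks, and divide by $2$. This statistic has bounded differences. Its mean is at most $0$ under the null hypothesis, and at least $c_jn$ on the class, where $c_j>0$ depends only on $j$. Lemma~\ref{lem:stat}(b) proves (i).

\paragraph{Step 3: a reference null distribution.}
Fix a test of order $j$ and precision $p$. Its rejection probability is at most the value of $\psi$ when every held-out vertex $i$ is imputed by $z_i$. We bound the mean of this value over all outcomes, regular or not.

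The sampled vertices are distinct except with probability at most $2N^2/V<0.001$. Condition on this event, under which they form a uniform tuple of distinct vertices. Condition also on the training data and the auxiliary randomness, which fixes $\kappa$ and $\psi$.

For an edge with a non-training vertex, let $\omega'_e$ consist of both signs at each non-training position. By (M1), the signs of that edge seen in training are uniform. Given those signs and the labels, $\omega'_e$ therefore has a density $\rho'_e$ with values in $[0,2]$. These variables are independent across edges, and omitting any one position still gives a uniform marginal.

Call an edge \emph{small} if it has at most $j$ non-training vertices, and \emph{large} otherwise. By (M2), the density $\rho'_e$ of a small edge does not depend on the labels of its non-training vertices.

Form a reference population by drawing $\omega'_e$ from $\rho'_e$ for small edges, and uniformly for large edges. Let $R$ be uniform on the resulting complete rows of the non-training vertices. For every realization of $R$, the rule $\psi$ has level $\alpha$. If the held-out rows are drawn from this population without replacement, the mean of $\psi$ is at most $\alpha+0.001$. By (M1), the actual held-out rows differ in distribution from these only through large edges whose vertices are all sampled.

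\paragraph{Step 4: the large edges cannot be detected.}
Give each held-out position in the data $B$ candidate vertices, all distinct and chosen uniformly among the non-training vertices. Then select one candidate uniformly at each position. The selected vertices have the correct distribution. Condition on the candidates.

A \emph{type} is an ordered $J$-tuple of distinct data positions, more than $j$ of which are held out. There are at most $(2N)^J$ types. An edge of that type uses the training vertex at each training position and any candidate at each held-out position. Each type has at least $B^{j+1}$ edges, and different types have no edge in common.

List the types in some order, and define population $t$ as follows. Small edges have density $\rho'_e$. So do the edges of the first $t$ types, with each candidate given the label of its data position. All other large edges are uniform. By (M1), the selected rows have the reference distribution in population $0$ and the actual distribution in the last population.

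Let $\Gamma$ be the table of values of $\kappa$ on all $j$-tuples of candidate rows. It contains at most $p(2NB)^j$ bits. In population $t-1$, the variables $\omega'_e$ of type $t$ are independent and uniform. Their mutual informations with $\Gamma$ therefore satisfy
\begin{equation}\label{eq:info}
\sum_{e\text{ of type }t}I(\Gamma;\omega'_e)\le p(2NB)^j\log2 .
\end{equation}

Fix the selection, and let $e$ be the selected edge of type $t$. Reweight population $t-1$ by $\rho'_e(\omega'_e)$. By (M1), the selected rows now have the same distribution as in population $t$. Since $|\rho'_e-1|\le1$, Pinsker's inequality shows that the distribution of $\Gamma$ changes in total variation by
\[
\tfrac12\,\E\bigl|\E[\rho'_e(\omega'_e)\mid\Gamma]-1\bigr|\le\sqrt{I(\Gamma;\omega'_e)/2}.
\]

The input to $\psi$ is determined by $\Gamma$ and the selection. The selected edge is uniform among those of type $t$. By \eqref{eq:info} and Jensen's inequality, passing from population $t-1$ to population $t$ changes the mean of $\psi$ by at most $\sqrt{p(2N)^j/B}$. The total change over all types is at most
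\[
(2N)^J\sqrt{p(2N)^j/B}=0.001 .
\]

The mean power over all outcomes is thus at most $\alpha+0.003$. Regular outcomes have probability at least $0.999$, so the power at one of them is at most $\alpha+0.01$. \qed

\end{document}
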